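\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\step}[1]{\smallskip\noindent$\bullet$ {\bf #1}}

\begin{document}

\title{The Value of State Knowledge in the Fast Fading Dirt Channel with Uniformly Perfect Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the real ``Writing onto Fast Fading Dirt'' (WFFD) channel, a Gaussian interference known at the transmitter is multiplied by a fading coefficient known at the receiver.
We ask how much the transmitter's knowledge is worth when the fading has neither atoms nor a density, as for the Cantor distribution.
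Let $Q$ be the smaller of the signal power and the interference power before fading.
We prove that state knowledge increases capacity by $\Theta(\log\log Q)$ bits for every uniformly perfect fading law with finite second moment.
This class contains singular laws of arbitrarily small dimension.
Quantitatively, suppose that shrinking an interval of radius at most one, centered in the support, by a factor $K$ always removes at least half of its probability.
Then the gain is $O(K^2\log\log Q)$ plus a second-moment term, and the factor $K^2$ in this uniform bound is optimal up to $\log K$.
If, in addition, the support has box dimension $s$, a causal scalar scheme gains at least $(1/s-o(1))\log\log Q$ bits.
Dimension alone does not imply the outer bound: there are laws of dimension arbitrarily close to one whose gain is proportional to $\log Q$ along a sequence of powers.
The converse rests on a Kakeya-type inequality, with only logarithmic loss, for uniformly perfect measures.
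\end{abstract}

\section*{Introduction}

Costa \cite{costa} showed that additive Gaussian interference causes no loss of capacity when the transmitter knows it in advance.
His scheme also needs the gain with which the interference reaches the receiver.
In the WFFD channel of Rini and Shamai \cite{rs}, this gain changes at every channel use and only the receiver observes it.

Rini and Shamai treat discrete and continuous fading separately.
They show that, with two fading values, pre-coding retains a fixed fraction of the interference-free capacity however strong the interference is.
For continuous fading they leave the strong-interference limit open, and expect pre-coding to become ineffective.

There is a third kind of law between these two.
Suppose that the fading takes one of two values, that each of these splits into two much closer values, and so on indefinitely.
The resulting Cantor law has no atoms, yet at any given resolution it has far fewer values than a law with a density.
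Its digits also have the arithmetic structure on which alignment schemes rely.
How much is state knowledge worth under such fading?

We show that the gain is doubly logarithmic in the power, the same order as for Gaussian fading.
What matters for this order is that some uncertainty remains at every scale. The total amount of uncertainty may be very small.

\subsubsection*{Related Results}
The WFFD channel is a Gel'fand-Pinsker (GP) channel \cite{gp}.
Gaussian signaling for channels of this type is studied in \cite{bb,avner}, and a compound version in \cite{carbon}.
For coefficients with a bounded density, the aligned image sets argument of Davoodi and Jafar \cite{dj} limits the benefit of alignment to a doubly logarithmic term.
It counts collisions between pairs of inputs, as does C\'ordoba's estimate for planar Kakeya sets \cite{cordoba}, whose sharpness is shown by Keich \cite{keich}.
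For a Cantor law, this count loses a multiple of $\log Q$.

The closest results for singular laws come from fractal geometry.
Rossi and Shmerkin \cite{rossi} show that convolution with a uniformly perfect measure increases $L^q$ dimension.
Orponen and Shmerkin \cite{os}, and Cohen, Shmerkin, Wang and Zakharov \cite{cswz}, recently established Furstenberg estimates which extend Marstrand's projection theorem to uniformly perfect measures of directions.
These theorems determine exponents.
Their counterpart for our channel is a gain of $o(\log Q)$, and we claim no novelty for that qualitative phenomenon.
Our subject is the true order of the gain.

\subsubsection*{Contributions}
All fading laws below have finite second moment.

\step{Sec. \ref{sec:main}-- Uniformly perfect fading.}
We prove that the gain is $\Theta(\log\log Q)$ for every uniformly perfect law.
The outer bound holds for all signal and interference powers, with explicit dependence on the perfectness constant $K$.
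The inner bound shows that middle-thirds Cantor fading asymptotically leaves at least $\log_2 3$ times the gain left by any bounded density.

\step{Sec. \ref{sec:sharp}-- The role of uniform perfectness.}
We exhibit Cantor laws for which the factor $K^2$ in the outer bound is necessary up to $\log K$.
We also show that uniform perfectness cannot be replaced by a lower bound $s<1$ on the dimension.

\smallskip
The main technical contribution is Th. \ref{th:kakeya}, a version of C\'ordoba's estimate for uniformly perfect measures.
Its proof is self-contained and does not use \cite{os,cswz}.
It borrows the reduction to separated pairs from Tao, Vargas and Vega \cite{tvv}, and the idea of near-monotonicity under smoothing from Bennett, Carbery and Tao \cite{bct}.

\subsubsection*{Paper Organization}
Sec. \ref{sec:model} defines the channel and the class of fading laws.
Sec. \ref{sec:related} recalls the available bounds.
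Sec. \ref{sec:main} contains the main results and Sec. \ref{sec:sharp} the two examples.
Sec. \ref{sec:concl} concludes.
The two longer converse arguments are in the appendices.

\section{Channel Model}
\label{sec:model}

At each channel use the output is
\begin{equation}
Y=X+cAS+Z,
\end{equation}
where $c>0$, the state $S$ and the noise $Z$ are standard Gaussian, and the real fading coefficient $A$ has law $\nu$ with $\E A^2<\infty$.
The variables $A,S,Z$ are independent, and i.i.d. in time.
The transmitter knows the state sequence non-causally and satisfies $\E X^2\le P$.
The receiver knows the fading sequence.
We do not normalize the variance of $A$.
By \cite{gp,rs}, the capacity is
\begin{equation}
\C(P,c)=\sup_{P_{U,X|S}:\ \E X^2\le P} I(U;Y|A)-I(U;S).
\label{eq:gp}
\end{equation}
Without state knowledge, the noise $cAS+Z$ is Gaussian given $A$, and the capacity is
\begin{equation}
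\C_0(P,c)=\E\,\frac12\log\Big(1+\frac{P}{1+c^2A^2}\Big).
\end{equation}

\begin{definition}{\bf Gain from state knowledge.}
We write $\Gamma(P,c)=\C(P,c)-\C_0(P,c)$ and $Q=\min\{P,c^2\}$.
Limits as $Q\to\infty$ are taken over all pairs $(P,c)$.
\end{definition}

\begin{definition}{\bf Uniformly perfect fading.}
For $K\ge2$, the law $\nu$ is \emph{$K$-perfect} if
\begin{equation}
\Pr[\,|A-a|\le \tau/K\,]\le\tfrac12\Pr[\,|A-a|\le\tau\,]
\quad\text{for all } a\in\supp\nu,\ 0<\tau\le1 .
\label{eq:perfect}
\end{equation}
It is \emph{uniformly perfect} if it is $K$-perfect for some $K$.
\end{definition}

Replacing $1/2$ by another constant in $(0,1)$, or requiring \eqref{eq:perfect} only for small $\tau$, changes $K$ but not the class.
The class contains all Ahlfors regular laws of positive dimension and all non-atomic self-similar laws \cite[Sec. 4]{rossi}.
An example is the law of $\sum_{j\ge0}\xi_jb^{-j}$, where $b>2$ and the $\xi_j$ are independent uniform signs. Its dimension is $1/\log b$.

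Iterating \eqref{eq:perfect} shows that every interval of length $K^{-j}$ has probability at most $2^{-j}$.
Hence a uniformly perfect law has no atoms and satisfies
\begin{equation}
\E\log(1+A^{-2})<\infty .
\label{eq:logmoment}
\end{equation}

Throughout, $\log$ is in base two.
The notation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$, and $x\asymp y$ means $x\lesssim y\lesssim x$.
Constants in $O(\cdot)$ are absolute unless a dependence is indicated, while those in $\Theta(\cdot)$ may depend on $\nu$.
The total mass of a positive measure $m$ is $\|m\|$.
We use the standard bound
\begin{equation}
H(J)\le\tfrac12\log\big(2\pi e(\operatorname{Var}J+\tfrac1{12})\big)
\label{eq:massey}
\end{equation}
for integer-valued $J$.

\section{Related Results}
\label{sec:related}

\step{The WFFD channel.}
The approximate capacity results of \cite{rs} cover discrete laws with a dominant atom, laws with at least half of their mass within $1/c$ of the mean, and certain laws constructed from the value of $c$.
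None of them applies to a fixed atomless law when $c$ is large.
We use one fact from that work.

\begin{lem}{\bf Monotonicity \cite[Lem. I.2]{rs}.}
\label{lem:mono}
The capacity $\C(P,c)$ is non-increasing in $c$.
\end{lem}

\step{The collision bound.}
Define
\begin{equation}
\Delta_\nu(N)=\sup\ \big\{H(T)-H(\fl{X+AT}\,|\,A)\big\}.
\label{eq:Delta}
\end{equation}
The supremum is over pairs $(X,T)$ independent of $A$, with $X$ real and $T$ taking values in $N$ consecutive integers.
This quantity measures how far an input can compress the faded state.
In estimating it we use the following duality.

\begin{lem}{\bf Entropy and $L^p$ norms.}
\label{lem:dual}
Let $(X,T)$ be as above, let $p>1$ and $w_\theta=\Pr[T=\theta]$, and put
\[
G(a,k)=\sum_\theta w_\theta^{1/p}\Pr\big[\fl{X+a\theta}=k\,\big|\,T=\theta\big].
\]
Then
\begin{equation}
H(T)-H(\fl{X+AT}\,|\,A)\le\frac1{p-1}\log\int\sum_kG(a,k)^p\,d\nu(a).
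\label{eq:dual}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $q_a$ be the probability mass function of $\fl{X+aT}$, and let $p'=p/(p-1)$.
The left side of \eqref{eq:dual} is $\E\log\Lambda$, where $\Lambda=q_A(\fl{X+AT})/w_T$.
By Jensen's inequality it is at most $p'\log\E\Lambda^{1/p'}$.
By H\"older's inequality,
\[
\E\Lambda^{1/p'}=\int\sum_kG(a,k)\,q_a(k)^{1/p'}d\nu(a)\le\Big(\int\sum_kG(a,k)^p\,d\nu(a)\Big)^{1/p}.
\]
\end{IEEEproof}

Let $\omega(t)$ be the largest probability of an interval of length $t$.
For $\theta\ne\theta'$, the event $\fl{x+A\theta}=\fl{x'+A\theta'}$ has probability at most $\omega(2/|\theta-\theta'|)$.
Take $p=2$ in \eqref{eq:dual}, expand the square and use $2\sqrt{w_\theta w_{\theta'}}\le w_\theta+w_{\theta'}$. This gives
\begin{equation}
\Delta_\nu(N)\le\log\Big(1+2\sum_{j=1}^{N-1}\omega(2/j)\Big),
\label{eq:collision}
\end{equation}
which is the argument of \cite{cordoba,dj} in our notation.
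For a bounded density, the right side is at most $\log\log N+O_\nu(1)$.
For a Cantor law of dimension $s<1$, it is $(1-s)\log N+O_\nu(1)$, close to the trivial bound $\log N$ when $s$ is small.

\section{WFFD channel with a uniformly perfect fading distribution}
\label{sec:main}

\subsubsection{Outer bound}
Our main result restores the doubly logarithmic order without assuming a density.

\begin{thm}{\bf Outer bound for uniformly perfect fading.}
\label{th:outer}
There is an absolute constant $\kappa$ such that, if $\nu$ is $K$-perfect and $\E A^2<\infty$, then for all $P,c>0$
\begin{equation}
\Gamma(P,c)\le\kappa K^2\log\log(4+Q)+\tfrac32\log(1+\E A^2).
\label{eq:outer}
\end{equation}
\end{thm}

The proof combines two statements. The first holds for any fading law.

\begin{lem}{\bf Reduction to an entropy inequality.}
\label{lem:reduce}
If $\E A^2<\infty$, then
\[
\Gamma(P,c)\le\Delta_\nu\big(\lceil\sqrt Q\rceil+1\big)+\tfrac32\log(1+\E A^2)+O(1).
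\]
\end{lem}
\begin{IEEEproof}
See App. \ref{app:reduce}.
\end{IEEEproof}

For the second, view each pair $(x,\theta)$ as the line $a\mapsto x+a\theta$.
A large value in \eqref{eq:Delta} requires lines of different slopes to overlap heavily above most values of $a$.
The next theorem limits this overlap.
Let $k_\sigma(y)=\sigma/(\pi(y^2+\sigma^2))$ be the Poisson kernel.

\begin{thm}{\bf Kakeya-type inequality for uniformly perfect measures.}
\label{th:kakeya}
There is an absolute constant $\kappa_0\in(0,1]$ with the following property.
Let $\nu$ be $K$-perfect, let $p=1+\kappa_0/K^2$ and $n\ge1$.
For any finite positive measures $m_\theta$ on $\R$, indexed by $2^n$ consecutive integers $\theta$,
\begin{equation}
\iint\Big(\sum_\theta(k_1*m_\theta)(y-a\theta)\Big)^p\,dy\,d\nu(a)\ \lesssim\ n^{3/2}\sum_\theta\|m_\theta\|^p .
\label{eq:kakeya}
\end{equation}
\end{thm}
\begin{IEEEproof}
See App. \ref{app:kakeya}.
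\end{IEEEproof}

The idea is to compare two narrow bundles of lines with well-separated slopes.
A small change in $a$ moves each bundle almost rigidly, and slides one past the other.
Their profiles can then agree at two nearby fading values only if they are locally almost flat.
Since \eqref{eq:perfect} supplies such pairs of values at every scale, the bundles can become concentrated only at the price of overlapping less.

\begin{IEEEproof}[Proof of Th. \ref{th:outer}]
Let $N\ge2$, $n=\lceil\log N\rceil$, and let $(X,T)$ be as in \eqref{eq:Delta}.
Take $p$ from Th. \ref{th:kakeya}, and let $m_\theta$ be $w_\theta^{1/p}$ times the law of $X$ given $T=\theta$. Then $\sum_\theta\|m_\theta\|^p=1$.
Since $k_1\ge1/(2\pi)$ on $[-1,1]$,
\[
G(a,\fl y)\le2\pi\sum_\theta(k_1*m_\theta)(y-a\theta).
\]
Therefore $\int\sum_kG(a,k)^pd\nu(a)\lesssim n^{3/2}$, and Lem. \ref{lem:dual} yields
\begin{equation}
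\Delta_\nu(N)\lesssim K^2\log\log(2N).
\label{eq:entropy}
\end{equation}
Insert this in Lem. \ref{lem:reduce}. The term $O(1)$ is absorbed because $\log\log(4+Q)\ge1$.
\end{IEEEproof}

\begin{rem}
Th. \ref{th:kakeya} has the following geometric consequence.
Let $\nu$ be $K$-perfect and $E\subset\R^2$ be Borel.
Suppose that for each $t\in[0,1]$ there is $x_t$ with $\nu\{a:(a,x_t+at)\in E\}\ge\lambda$.
Then, for $\delta\le1/4$, the $\delta$-neighborhood $E_\delta$ satisfies
\[
(\nu\times\mathrm{Leb})(E_\delta)\ge\big(\lambda/\log(1/\delta)\big)^{O(K^2)} .
\]
Indeed, take $N=2^n\in[1/\delta,2/\delta)$ and let $m_\theta$ be the unit mass at $Nx_{\theta/N}$, for $0\le\theta<N$.
The sum in \eqref{eq:kakeya} has integral at least $N\lambda/2$ over $\{(a,Ny):(a,y)\in E_\delta\}$, and H\"older's inequality gives the claim.
The loss is thus a power of $\log(1/\delta)$, where a dimension estimate allows any factor $\delta^{o(1)}$.
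\end{rem}

\subsubsection{Inner bound}
All our achievable rates use one scheme.
A Gaussian codeword is superimposed on a dithered modulo code in the style of \cite{esz}, whose linear pre-coder is replaced by an arbitrary function $\varphi$.
The scheme uses the state causally.

\begin{lem}{\bf Scalar non-linear pre-coding.}
\label{lem:scheme}
Assume \eqref{eq:logmoment}.
Let $L>0$, and let $\varphi:[0,1)\to\R$ be measurable with $L|\varphi|\le\sqrt{Q/2}$.
Let $\bar S$ be uniform on $[0,1)$ and independent of $(A,Z)$, and set
\begin{equation}
\bar Z=\Big[\bar S+\frac{\varphi(\bar S)+Z/L}{A}\Big]\bmod1 .
\label{eq:noise}
\end{equation}
Then $\Gamma(P,c)\ge-h(\bar Z|A)-1-\frac12\E\log(1+A^{-2})$.
\end{lem}
\begin{IEEEproof}
Let $X_1\sim\mathcal N(0,P/2)$, and let $V,D$ be uniform on $[0,1)$, all independent of each other and of $S$. In \eqref{eq:gp} choose
\[
U=(X_1,V,D),\qquad \bar S=[cS/L-V-D]\bmod1,\qquad X=X_1+L\varphi(\bar S).
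\]
Then $\E X^2\le P$ and $I(U;S)=0$. The dither $D$ makes $\bar S$ uniform and independent of $(V,S)$.

Given $A$, the variable $Y-X_1$ is independent of $X_1$, with second moment at most
$1+c^2+2c^2A^2\le2(1+c^2A^2)(1+A^{-2})$.
Since Gaussian noise is the worst additive noise for a Gaussian input,
\[
I(X_1;Y|A)\ge\C_0(P,c)-1-\tfrac12\E\log(1+A^{-2}).
\]
Moreover, $(Y-X_1)/(LA)-D\equiv V+\bar Z$ modulo one. Hence
\[
I(V,D;Y|A,X_1)\ge I\big(V;[V+\bar Z]\bmod1\,\big|\,A\big)=-h(\bar Z|A).
\]
Adding the two bounds proves the lemma.
\end{IEEEproof}

We bound $h(\bar Z|A)$ using two facts: reduction modulo one does not increase differential entropy, and $h(J+R)\le H(J)+\frac12\log(2\pi e\,\E R^2)$ when $J$ is discrete.
In the next proof, each digit of the state is pre-coded against a different guess of the fading.
This adapts the digit construction of Besicovitch sets, see \cite{sawyer,keich}.

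\begin{thm}{\bf Inner bound.}
\label{th:inner}
Assume $\E A^2<\infty$ and \eqref{eq:logmoment}.
Suppose that every bounded part of $\supp\nu$ has upper box dimension at most $s\in(0,1]$; the value $s=1$ is always admissible.
Then
\[
\liminf_{Q\to\infty}\frac{\Gamma(P,c)}{\log\log Q}\ge\frac1s .
\]
\end{thm}
\begin{IEEEproof}
Fix $B\ge1$ with $\nu([-B,B])>0$, and fix $s'>s$.
For each large integer $b$ there are $M\le b^{s'}$ points $a_1,\dots,a_M\in[-B,B]$ such that every point of $\supp\nu\cap[-B,B]$ is within $1/b$ of one of them.
Expand $\bar S=\sum_{k\ge1}d_kb^{-k}$ in base $b$ and choose
\[
\varphi(\bar S)=-\sum_{k=1}^Ma_kd_kb^{-k},\qquad L=b^M .
\]
Let $b$ be the largest integer with $B\,b^{b^{s'}}\le\sqrt{Q/2}$.
Then Lem. \ref{lem:scheme} applies, and $\log b=(1/s'+o(1))\log\log Q$.

Suppose that $|a|\le B$ and $|a-a_k|\le1/b$.
Then $a\bar S+\varphi(\bar S)$ differs from a function of $d_1,\dots,d_{k-1}$ by at most $(1+2B)b^{-k}$.
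As $1/L\le b^{-k}$,
\[
h\big(a\bar S+\varphi(\bar S)+Z/L\big)\le(k-1)\log b-k\log b+O_B(1)=-\log b+O_B(1).
\]
For every $a$, the same entropy is at most $\frac12\log(2\pi e((|a|+B)^2+1))$.
Division by $a$ changes it by $-\log|a|$, which is integrable. Thus
\[
\Gamma(P,c)\ge\nu([-B,B])\log b-O_{B,\nu}(1).
\]
Let $Q\to\infty$, and then $B\to\infty$ and $s'\downarrow s$.
\end{IEEEproof}

\begin{cor}{\bf Order of the gain.}
\label{cor:order}
Let $\nu$ be $K$-perfect with $\E A^2<\infty$, and let $s$ be as in Th. \ref{th:inner}. Then
\[
\frac1s\le\liminf_{Q\to\infty}\frac{\Gamma(P,c)}{\log\log Q}\le\limsup_{Q\to\infty}\frac{\Gamma(P,c)}{\log\log Q}\le\kappa K^2 .
\]
In particular, $\lim_{c\to\infty}\C(P,c)=\Theta(\log\log P)$ as $P\to\infty$.
\end{cor}
\begin{IEEEproof}
Combine Th. \ref{th:outer} and Th. \ref{th:inner}.
The limit in $c$ exists by Lem. \ref{lem:mono}, and $\C_0(P,c)\to0$ by dominated convergence.
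\end{IEEEproof}

For comparison, let $\nu$ have a bounded density and a finite second moment, as Gaussian, Rayleigh and uniform fading do.
Then \eqref{eq:collision}, Lem. \ref{lem:reduce} and Th. \ref{th:inner} give $\Gamma/\log\log Q\to1$.
For the middle-thirds Cantor law, Cor. \ref{cor:order} gives the same order of growth, with lower limit at least $\log3\approx1.585$.

\section{The role of uniform perfectness}
\label{sec:sharp}

\subsubsection{Dependence on $K$}
A two-branch Cantor law with ratio $1/b$ has $K\asymp b$ and $1/s=\log b$.
One might therefore hope to replace $K^2$ in \eqref{eq:outer} by $\log K$. The next example rules this out.
Its scheme leaves room for carries within each digit, as in \cite{cjs}.

\begin{thm}{\bf A Cantor law with gain of order $K^2$.}
\label{th:K2}
Let $b\ge16$ be an even integer, let $\xi_j$ be independent uniform signs, and define $A$ by
\[
\frac1A=-\frac12+\sum_{j\ge0}\xi_jb^{-j}.
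\]
Then $1/2\le|A|\le3$ and the law of $A$ is $108b$-perfect.
For every integer $1\le m\le b^2/128$,
\[
\Gamma(P,c)\ge m/2-O(1)\qquad\text{whenever } Q\ge8b^{2m}.
\]
\end{thm}
\begin{IEEEproof}
The bounds on $|A|$ are immediate.
Two sign sequences that first differ at index $j$ give values of $1/A$ at distance between $b^{-j}$ and $3b^{-j}$, hence values of $A$ at distance between $b^{-j}/4$ and $27b^{-j}$.
Given $\tau\le1$, let $j$ be the least index with $27b^{-j}\le\tau$.
An interval of radius $\tau$ centered in the support has probability at least $2^{-j}$.
The concentric interval of radius $\tau/(108b)<b^{-j}/4$ has probability at most $2^{-j-1}$. This proves \eqref{eq:perfect}.

Write the $k$-th base-$b$ digit of $\bar S$ as $(b/2)v_k+u_k$, with $v_k\in\{0,1\}$ and $0\le u_k<b/2$.
Apply Lem. \ref{lem:scheme} with $L=b^m$ and $\varphi=\sum_{k=1}^mv_kb^{1-k}\in[0,2]$. Then
\[
\bar S+\frac{\varphi}{A}=\sum_{k=1}^mu_kb^{-k}+\sum_{k\ge0}z_kb^{-k}+R_0,
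\qquad z_k=\sum_{i=1}^{\min\{m,k+1\}}v_i\,\xi_{k+1-i},
\]
where $0\le R_0\le b^{-m}$.
Given $\bar S$, each integer $z_k$ has mean zero and variance at most $m$.
The term $z_0$ vanishes modulo one, so
\[
\bar Z\equiv\sum_{k=1}^m(u_k+z_k)b^{-k}+R,\qquad
(\E R^2)^{1/2}\le\Big(1+\frac{\sqrt m}{b-1}+2\Big)b^{-m}\le4b^{-m}.
\]
By \eqref{eq:massey} and $2\pi e(1/48+1/128)<1/2$,
\[
H(u_k+z_k)\le\tfrac12\log\big(2\pi e(b^2/48+m)\big)\le\log b-\tfrac12 .
\]
Hence $h(\bar Z|A)\le h(\bar Z)\le m(\log b-\frac12)-m\log b+O(1)$.
\end{IEEEproof}

Take $m=\fl{b^2/128}$ and $Q=8b^{2m}$.
For large $b$, the gain is at least a constant times $K^2$, while $\log\log Q\asymp\log K$.
So the factor $K^2$ in \eqref{eq:outer} cannot be replaced by $o(K^2/\log K)$.

\subsubsection{Dimension is not sufficient}
The next example transfers to the WFFD channel the Diophantine constructions of Kaufman and Mattila \cite{km} and Wolff \cite{wolff}.

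\begin{thm}{\bf Atomless fading with logarithmic gain.}
\label{th:jarnik}
For any $0<s<s'<1$ there is a compactly supported law $\nu$ with $\omega(t)=O_\nu(t^s)$ and
\[
\limsup_{Q\to\infty}\frac{\Gamma(P,c)}{\frac12\log Q}\ge\frac{1-s'}2 .
\]
\end{thm}
\begin{IEEEproof}
We use the following fact from the proof of Jarn\'ik's theorem \cite[Th. 10.3]{falconer}.
Let the integers $n_k$ increase sufficiently fast.
Consider the compact set of $x\in[0,1]$ which, for every $k$, lie within $n_k^{-2/s'}$ of a fraction with denominator at most $2n_k$.
This set has Hausdorff dimension at least $s'$.

By Frostman's lemma, the set carries a law that gives mass at most a constant times $t^s$ to each interval of length $t$.
Draw $x$ from this law and let $A=1/(x-\sqrt2)$.
The map is bi-Lipschitz, so $\omega(t)=O_\nu(t^s)$.

Fix $k$, and put $L=\fl{n_k^{1/s'}}$ and $Q=2L^4$.
Since $\sqrt2$ has bounded partial quotients, we can choose $\varphi(\bar S)\in\{0,\dots,L\}$ so that $\bar S-\sqrt2\,\varphi(\bar S)$ is within $O(1/L)$ of an integer.
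Given $x$, there is $q\le2n_k$ such that $x\varphi(\bar S)$ is always within $1/L$ of $q^{-1}\mathbb Z$.
Therefore $\bar S+\varphi(\bar S)/A$ is within $O(1/L)$ of $q^{-1}\mathbb Z$, and
\[
h(\bar Z|A)\le\log(2n_k)-\log L+O(1)=-(1-s')\log L+O(1).
\]
Lem. \ref{lem:scheme} and $\frac12\log Q=2\log L+\frac12$ complete the proof.
\end{IEEEproof}

\subsubsection*{Discussion}
A Cantor law of dimension $0.01$ limits the gain to order $\log\log Q$, while a law of dimension $0.99$ can allow order $\log Q$ along a sequence of powers.
The second law has more entropy at fine resolution, but it is locally almost deterministic over long ranges of scales.

For uniformly perfect laws, the expectation in \cite{rs} that strong interference makes pre-coding ineffective is correct for the pre-log. It does not hold to within a constant gap.
We have not determined the exact coefficient of $\log\log Q$ for singular laws, nor shown that $\Gamma/\log\log Q$ converges.
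In particular, Th. \ref{th:K2} concerns the bound \eqref{eq:outer}, which is uniform in $Q$, and does not exclude a limit equal to $1/s$.

\section{Conclusions}
\label{sec:concl}

For the real WFFD channel with Gaussian state and uniformly perfect fading of finite second moment, state knowledge is worth $\Theta(\log\log\min\{P,c^2\})$ bits.
This order is attained by a causal scheme which assigns a different guess of the fading to each digit of the state.
The converse replaces the bounded density required by collision counting with non-concentration at every scale, and therefore applies to Cantor and other singular self-similar laws.

\appendices

\section{Proof of Lem. \ref{lem:reduce}}
\label{app:reduce}

Put $\alpha=\frac12\log(1+\E A^2)$ and $\Delta=\Delta_\nu(\lceil\sqrt Q\rceil+1)\ge0$.
Revealing $S$ to the receiver gives $\C\le\frac12\log(1+P)$, and Jensen's inequality gives
\begin{equation}
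\C_0\ge\tfrac12\log\Big(1+\frac P{1+c^2\E A^2}\Big).
\label{eq:C0}
\end{equation}
These two bounds prove the lemma if $P<1$ or $c<1$.

Next let $1\le c^2\le P$, and fix an assignment in \eqref{eq:gp}.
Set $T=\fl{cS}$ and $\hat Y=\fl{X+AT}$. The entropies below are finite because the second moments are.
Since $|\hat Y-\fl Y|\le1+|A|+|Z|$, the bound \eqref{eq:massey} gives $H(\hat Y|Y)\le\alpha+O(1)$.
Also $h(Y|A,U,\hat Y)\ge h(Z)$. Hence
\[
h(Y|A,U)\ge h(Z)+I(\hat Y;Y|A,U)\ge H(\hat Y|A,U)-\alpha-O(1).
\]
Given $(U,\fl S)$, the pair $(X,T)$ is independent of $A$, and $T$ takes at most $\lceil c\rceil+1$ consecutive values. Therefore
\[
H(\hat Y|A,U)\ge H(\hat Y|A,U,\fl S)\ge H(T|U,\fl S)-\Delta\ge H(T|U)-H(\fl S)-\Delta .
\]
Here $H(\fl S)$ is an absolute constant. Finally,
\[
I(U;S)\ge H(T)-H(T|U),\qquad H(T)\ge h(cS)\ge\log c,
\]
and $h(Y|A)\le\frac12\log P+\alpha+O(1)$.
Combining these estimates,
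\begin{equation}
\C(P,c)\le\tfrac12\log(P/c^2)+\Delta+2\alpha+O(1).
\label{eq:mid}
\end{equation}
By \eqref{eq:C0}, $\C_0\ge\frac12\log(P/c^2)-\alpha$, which proves the lemma in this case.

If $1\le P<c^2$, then $\Gamma(P,c)\le\C(P,c)\le\C(P,\sqrt P)$ by Lem. \ref{lem:mono}, and \eqref{eq:mid} applies to the last quantity.

\section{Proof of Th. \ref{th:kakeya}}
\label{app:kakeya}

Write $p=1+\varepsilon$ and $\gamma=p/2$, where $\varepsilon=\kappa_0/K^2\le1/4$.
We first treat two separated bundles of lines.

\begin{lem}{\bf Two separated bundles.}
\label{lem:bilinear}
The following holds if the absolute constant $\kappa_0$ is small enough.
Let $\nu$ be $K$-perfect.
For $i=0,1$, let $\mu_i$ be a finite positive measure on pairs $(x,\theta)$, supported in $|\theta-\theta_i|\le\ell$.
Suppose that $d=|\theta_0-\theta_1|\ge2$ and $(\ell/d)^2\log d\le1$. Define
\[
\rho_i(a,y,\sigma)=\int k_\sigma(y-x-a\theta)\,d\mu_i(x,\theta),\qquad
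\Psi(\sigma)=\iint(\rho_0\rho_1)^\gamma\,dy\,d\nu(a).
\]
Then $\Psi(1)\le8\,d^{-\varepsilon}(\|\mu_0\|\,\|\mu_1\|)^\gamma$.
\end{lem}

For $\ell=0$, the lemma is a form of the $L^p$-improving property of convolution with $\nu$.
Christ \cite{christ} proved that property for Cantor measures; see also the discussion in \cite{rossi}.

\begin{IEEEproof}
We may assume that both measures are non-zero.
Since $\rho_i\le\|\mu_i\|/\sigma$ and $\int\rho_i\,dy=\|\mu_i\|$, the Cauchy-Schwarz inequality gives
\begin{equation}
\Psi(\sigma)\le\sigma^{-\varepsilon}(\|\mu_0\|\,\|\mu_1\|)^\gamma .
\label{eq:trivial}
\end{equation}
It is therefore enough to show that $\Psi^*=\sup_{1\le\sigma\le d}\Psi(\sigma)$ is at most $8\Psi(d)$.
Until the last step, all constants are uniform in $\varepsilon\in(0,1/4]$.

\step{Notation.}
Let $\nabla=(\partial_y,\partial_\sigma)$.
The Poisson kernel is harmonic in $(y,\sigma)$ and satisfies $\sigma|\nabla k_\sigma|=k_\sigma$.
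Each of its derivatives of order $j$ is $O_j(\sigma^{-j}k_\sigma)$.
Thus, for fixed $a$, the function $\rho_i$ is positive and harmonic, and obeys the same derivative bounds. Put
\[
W=(\rho_0\rho_1)^\gamma,\qquad g_i=(u_i,v_i)=\sigma\nabla\ln\rho_i,\qquad
\delta=g_0-g_1,\qquad e=(e_1,e_2)=\sigma\partial_yg_0 .
\]
Then $|g_i|\le1$.
Consequently $\rho_i$ and $W$ change by bounded factors when $y$ moves by $O(\sigma)$ or $\sigma$ changes by a bounded factor.
The derivatives of $W$ of order $j$ are $O_j(\sigma^{-j}W)$. Together with \eqref{eq:trivial}, this justifies the differentiations under the integral below.

Fix $\sigma_1\in[1,d]$ and write
\[
\langle f\rangle=\int_{\sigma_1}^d\iint fW\,dy\,d\nu(a)\,\frac{d\sigma}\sigma,\qquad
\mathcal G=\langle|g_0|^2\rangle,\quad\mathcal D=\langle|\delta|^2\rangle,\quad\mathcal E=\langle|e|^2\rangle .
\]
All three quantities are finite.

\step{Step 1: the second derivative of $\Psi$.}
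Harmonicity gives $\nabla^2\ln\rho_i=-|\nabla\ln\rho_i|^2$, where $\nabla^2$ is the Laplacian. Hence
\[
\sigma^2\nabla^2W=W\big(\gamma^2|g_0+g_1|^2-\gamma|g_0|^2-\gamma|g_1|^2\big)
=\frac\gamma2W\big(\varepsilon|g_0+g_1|^2-|\delta|^2\big).
\]
Since $\int\partial_y^2W\,dy=0$, we have $\Psi''=\iint\nabla^2W\,dy\,d\nu$.
Let $\Phi=\Psi-\sigma\Psi'$, so that $\Phi'=-\sigma\Psi''$.
The bound $|\sigma\Psi'|\le2\gamma\Psi$ gives $\Phi(d)\le3\Psi(d)$.
Integrating from $\sigma_1$ to $d$, and using $|g_0+g_1|^2\le8|g_0|^2+2|\delta|^2$ and $\varepsilon\le1/4$, we obtain
\begin{equation}
\Phi(\sigma_1)\le3\Psi(d)+\frac\gamma2\Big(8\varepsilon\,\mathcal G-\frac12\mathcal D\Big).
\label{eq:green}
\end{equation}
The next two steps bound $\mathcal G$ in terms of $\mathcal D$.

\step{Step 2: a weighted Hardy inequality.}
Write $(u,v)=g_0$. Equality of mixed derivatives and harmonicity give
\[
\sigma\partial_\sigma u=u+e_2,\qquad
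\sigma\partial_\sigma v=v-e_1-u^2-v^2,\qquad
\sigma\partial_\sigma W=\gamma(v+v_1)W .
\]
Since $|v|,|v_1|\le1$ and $2-2\gamma=1-\varepsilon$,
\begin{align*}
W^{-1}\sigma\partial_\sigma(Wu^2)&=2u^2+2ue_2+\gamma(v+v_1)u^2\ \ge\ (1-\varepsilon)u^2-2|u||e|,\\
W^{-1}\sigma\partial_\sigma(Wv^2)&=2v^2-(1-\varepsilon)v^3-2vu^2-2ve_1+\gamma(v_1-v)v^2\\
&\ge v^2-2u^2-2|v||e|-|v||\delta| .
\end{align*}
Add four times the first inequality to the second:
\[
W^{-1}\sigma\partial_\sigma\big(W(4u^2+v^2)\big)\ge|g_0|^2-|g_0|\big(10|e|+|\delta|\big)\ge\tfrac12|g_0|^2-100|e|^2-|\delta|^2 .
\]
Apply $\langle\cdot\rangle$.
On the left, the boundary term at $d$ is at most $4\Psi(d)$ and the one at $\sigma_1$ is non-positive. Thus
\begin{equation}
\mathcal G\le8\Psi^*+200\,\mathcal E+2\,\mathcal D .
\label{eq:hardy}
\end{equation}

\step{Step 3: comparing two fading values.}
This is the only step that uses \eqref{eq:perfect}.
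Let $\eta\in(0,1/4]$ be a parameter, on which the implied constants do not depend, and let $\beta=\ell/d\le1$.
Fix $\sigma\in[\sigma_1,d]$, omit it from the arguments, and set $\tau=\eta\sigma/d\le1$.
Consider $a,a'$ with $\tau/K<|a'-a|\le\tau$, and put
\[
t=a'-a,\qquad\zeta=t(\theta_0-\theta_1),\qquad y'=y+t\theta_0=y+\zeta+t\theta_1 .
\]
Then $\eta\sigma/K<|\zeta|\le\eta\sigma$.

Passing from $(a,y)$ to $(a',y+t\theta_i)$ shifts the argument of each kernel in $\rho_i$ by at most $|t|\ell=\beta|\zeta|$.
Both $\rho_i$ and $\sigma\nabla\rho_i$ therefore change by $O(\beta|\zeta|/\sigma)\rho_i$, and $\rho_i$ changes by a bounded factor. It follows that
\begin{gather}
g_0(a',y')=g_0(a,y)+O(\beta|\zeta|/\sigma),\qquad
g_1(a',y')=g_1(a,y+\zeta)+O(\beta|\zeta|/\sigma),\label{eq:rigid}\\
W(a',y')\asymp W(a,y)\asymp W(a,y+\zeta).\label{eq:weights}
\end{gather}
Subtracting the two relations in \eqref{eq:rigid} gives
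\begin{equation}
|g_0(a,y+\zeta)-g_0(a,y)|\le|\delta(a',y')|+|\delta(a,y+\zeta)|+O(\beta|\zeta|/\sigma).
\label{eq:diff}
\end{equation}

Let $\bar g(a,y,\sigma)^2$ be the mean of $|g_0(a,\cdot,\cdot)|^2$ over the disc of radius $\sigma/2$ centered at $(y,\sigma)$.
The vector $\nabla\rho_0$ is harmonic, and $\rho_0$ varies by a bounded factor on this disc.
Interior estimates for harmonic functions then give, on the concentric disc of radius $\sigma/4$,
\[
\sigma^{j+1}|\partial_y^j\nabla\rho_0|\lesssim\rho_0\,\bar g,\qquad j=0,1,2 .
\]
Also $\sigma^j|\partial_y^j(1/\rho_0)|\lesssim1/\rho_0$ for these $j$.
By the Leibniz rule, $\sigma^2|\partial_y^2g_0|\lesssim\bar g$ on the segment from $y$ to $y+\zeta$.
Taylor's formula gives
\[
g_0(a,y+\zeta)-g_0(a,y)=(\zeta/\sigma)\,e(a,y)+O\big((\zeta/\sigma)^2\,\bar g(a,y)\big).
\]
Combining this with \eqref{eq:diff},
\begin{equation}
|e(a,y)|^2\lesssim\frac{K^2}{\eta^2}\Big(|\delta(a',y')|^2+|\delta(a,y+\zeta)|^2\Big)+\beta^2+\eta^2\,\bar g(a,y)^2 .
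\label{eq:local}
\end{equation}

Now draw $a$ from $\nu$, and draw $a'$ from $\nu$ conditioned on $\tau/K<|a'-a|\le\tau$.
By \eqref{eq:perfect}, the conditioning event has probability at least $\frac12\nu([a-\tau,a+\tau])>0$.
The marginal law of $a'$ thus has density with respect to $\nu$ at most
\[
2\int_{[a'-\tau,\,a'+\tau]}\frac{d\nu(a)}{\nu([a-\tau,a+\tau])}\le4 .
\]
The last inequality holds because each half of $[a'-\tau,a'+\tau]$ is contained in $[a-\tau,a+\tau]$ whenever $a$ lies in that half.

Multiply \eqref{eq:local} by $W(a,y)$ and use \eqref{eq:weights}.
Integrate first in $y$, then over $(a,a')$, and then against $d\sigma/\sigma$. This yields
\[
\mathcal E\lesssim\frac{K^2}{\eta^2}\mathcal D+\beta^2\Psi^*\ln d+\eta^2\langle\bar g^2\rangle .
\]
By hypothesis $\beta^2\ln d\le1$.
Since $W$ varies by a bounded factor on each disc, Fubini's theorem gives
\[
\langle\bar g^2\rangle\lesssim\int_{\sigma_1/2}^{3d/2}\iint|g_0|^2W\,dy\,d\nu\,\frac{d\sigma}\sigma\lesssim\mathcal G+\Psi^* .
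\]
Here the two added ranges of $\sigma$ contribute $O(\Psi^*)$, because $|g_0|\le1$ and $\Psi\lesssim\Psi^*$ on them. We conclude that
\begin{equation}
\mathcal E\lesssim\frac{K^2}{\eta^2}\mathcal D+\Psi^*+\eta^2\mathcal G .
\label{eq:E}
\end{equation}

\step{Step 4: choice of the constants.}
Insert \eqref{eq:E} in \eqref{eq:hardy}.
Choose the absolute constant $\eta$ so small that the coefficient of $\mathcal G$ on the right is at most $1/2$. Then
\[
\mathcal G\le\kappa_1\big(K^2\mathcal D+\Psi^*\big)
\]
for an absolute constant $\kappa_1\ge1$.
Set $\kappa_0=1/(16\kappa_1)$, so that $8\varepsilon\mathcal G\le\frac12\mathcal D+\frac12\Psi^*$.
By \eqref{eq:green}, $\Phi(\sigma_1)\le3\Psi(d)+\frac12\Psi^*$ for every $\sigma_1\in[1,d]$.
Since $(\Psi/\sigma)'=-\Phi/\sigma^2$, for $1\le\sigma\le d$ we have
\[
\Psi(\sigma)=\frac\sigma d\Psi(d)+\sigma\int_\sigma^d\frac{\Phi(z)}{z^2}\,dz\le4\Psi(d)+\frac12\Psi^* .
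\]
Taking the supremum gives $\Psi^*\le8\Psi(d)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th. \ref{th:kakeya}]
Adding a constant to all slopes translates the integrand in $y$ for each $a$, so we may assume $0\le\theta<2^n$.
For the dyadic block $J_{j,i}=\{\theta:\fl{\theta/2^j}=i\}$, put
\[
F_{j,i}(a,y)=\sum_{\theta\in J_{j,i}}(k_1*m_\theta)(y-a\theta),\qquad
E_{j,i}=\sum_{\theta\in J_{j,i}}\|m_\theta\|^p .
\]
Let $F=F_{n,0}$ be the full sum and $M=\lceil\sqrt n\,\rceil$.

If $|\theta-\theta'|>M$, there is a largest $j\le n-1$ at which the block indices of $\theta$ and $\theta'$ differ by more than $M$.
By maximality, they differ by at most $2M+1$.
Expand $F^2$ and group its terms accordingly. Since $\gamma\le1$,
\begin{equation}
F^p=(F^2)^\gamma\le\sum_{|i-i'|\le M}(F_{0,i}F_{0,i'})^\gamma+\sum_{j=0}^{n-1}\ \sum_{M<|i-i'|\le2M+1}(F_{j,i}F_{j,i'})^\gamma .
\label{eq:whitney}
\end{equation}
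As in \eqref{eq:trivial}, which needs no separation, each term of the first sum has integral at most $(E_{0,i}E_{0,i'})^{1/2}$.

For a term of the second sum, apply Lem. \ref{lem:bilinear} with $\theta_0=i2^j$, $\theta_1=i'2^j$ and $\ell=2^j$.
Its hypotheses hold because $2\le d\le2^n$ and $(\ell/d)^2\le1/n$.
By H\"older's inequality, $(\sum_{\theta\in J_{j,i}}\|m_\theta\|)^p\le\ell^{\varepsilon}E_{j,i}$.
The term therefore has integral at most
\[
8(\ell/d)^\varepsilon(E_{j,i}E_{j,i'})^{1/2}\le4(E_{j,i}+E_{j,i'}).
\]
At each level, every block occurs in $O(M)$ pairs and $\sum_iE_{j,i}=\sum_\theta\|m_\theta\|^p$.
Summing over the $n$ levels bounds the integral of \eqref{eq:whitney} by $O(nM)\sum_\theta\|m_\theta\|^p$, which is \eqref{eq:kakeya}.
\end{IEEEproof}

\end{document}
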